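# Delay-Optimal Scheduling over Long Paths of Identical Hops: The Sharp Large-Delay Tradeoff and Its Random-Matrix Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine the optimal delay-power tradeoff of a path of $N$ statistically identical hops, in the limit where $N$ and the average delay $d$ per hop tend to infinity at any relative speed. Arrivals are i.i.d. with mean $\lambda$ and finite variance. Rates are real and bounded. The power of a hop is an integrable, strictly convex function of its rate, and depends on an i.i.d. state such as fading or cross traffic. We prove that the least excess power per hop is $(1+o(1))\pi^2\kappa\sigma^4/(6\lambda^2d^2)$, where $\kappa$ is the curvature of the power-rate function and $\sigma^2$ is the variance of the water-filling rate, both assumed positive and finite. Under every policy that attains this limit, the normalized queue lengths converge in distribution to the bulk eigenvalue spacings of the Gaussian Unitary Ensemble, and the mean rates asymptotically follow one explicit rule. For constant arrivals and a large hard bound on the total backlog, we also obtain the exact constant for every fixed $N$.

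## I. Introduction

In this paper, we ask how much power is needed to carry a flow across many adaptive links with a given end-to-end delay. A buffer saves power because it lets a transmitter wait for cheap timeslots. On a path, however, the opportunistic output of one hop is a bursty input for the next, so the hops cannot be optimized separately.

The single link has been studied in depth. Chen, Chen, Lee and Shroff [1] considered bounded i.i.d. arrivals, integer rates and convex power. They showed that a threshold policy is optimal, gave an algorithm for the tradeoff curve, and asked how the variance of the traffic affects that curve. For fading links, Berry and Gallager [2] showed that delay $D$ forces an excess power of order at least $D^{-2}$. Neely [3] attained this order up to logarithmic factors, also for downlinks. Further order results for a single queue appear in [4], [5].

Less is known for paths. Lyapunov scheduling gives excess power $O(1/D)$ on a fixed network [6], and optimal rates are monotone for series of exponential queues [7]. Exact computation becomes infeasible because the state space grows exponentially with $N$. We know of no earlier result that identifies the optimal constant, the optimal policy or the optimal steady state of a long path.

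We obtain all three for identical hops with i.i.d. states, real rates and strictly convex power, under the regularity assumptions of Section II and in the limit $N,d\to\infty$.

1. The optimal excess power per hop is asymptotic to $\pi^2\kappa\sigma^4/(6\lambda^2d^2)$ (Theorem 1). This answers the analogue of the variance question of [1] for long paths. For given $\kappa$, $\lambda$ and excess power, the delay is proportional to the variance $\sigma^2$ created at the hops. The variance of the source has no leading-order effect.
2. Under every asymptotically optimal policy, the normalized queue lengths converge to the bulk spacings of the Gaussian Unitary Ensemble (GUE) (Theorem 3).
3. Every such policy asymptotically sets its mean rates by a sum of reciprocal downstream and upstream backlogs (Theorem 4).

For constant arrivals, Theorem 2 treats every fixed $N$.

Several of the ideas we use are classical. The relation between quadratic control costs, Fisher information and principal eigenvalues is due to [8]–[10], and the Brownian analogue of Theorem 2 for one hop appears in [11]. The passage from impenetrable particles to free fermions is Girardeau's [12]. The rule in Theorem 4 is the drift of Dyson's Brownian motion [13]–[15], which also arises in games with inverse-square costs [16]. Random matrices are known to describe transient departure times in uncontrolled tandem queues [17], [18]. Here they describe the steady-state queue lengths, and they are forced by power optimality.

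Section II gives the model. Section III states the theorems and proves the lower bounds. Section IV gives a scheduler that meets them, Section V evaluates examples, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

Data crosses hops $1,\dots,N$ in order. At the start of timeslot $n$, hop $i$ holds backlog $q_i[n]$ and is in state $\omega_i[n]$. It transmits a real amount $s_i[n]\in[0,\min\{q_i[n],S\}]$ using power $P(\omega_i[n],s_i[n])$. An amount $s_0[n]=a[n]$ reaches hop 1 at the end of the slot, so
$$q_i[n+1]=q_i[n]-s_i[n]+s_{i-1}[n].$$
The arrivals are i.i.d. and nonnegative, with mean $\lambda\in(0,S)$ and finite variance. The states are i.i.d. over hops and slots, and independent of the arrivals.

**(A1)** $P$ is measurable, each $P(\omega,\cdot)$ is nonnegative, continuous and strictly convex on $[0,S]$, and $\mathbb E\max_sP(\omega,s)<\infty$.

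The minimizer of $P(\omega,s)-\theta s$ is continuous and nondecreasing in $\theta$, with limits $0$ and $S$. Hence for each $r\in(0,S)$ some level $\theta_r$ gives a *water-filling rule* $s^r(\omega)$ with mean $r$. By monotonicity,
$$\mathbb E|s^r(\omega)-s^\lambda(\omega)|=|r-\lambda|. \tag{1}$$
Let $\bar P(r)$ be the least mean power of any rule with mean rate $r$. This function is convex and is attained by $s^r$.

**(A2)** $\kappa=\bar P''(\lambda)$ exists and lies in $(0,\infty)$, and $\sigma^2=\operatorname{Var}s^\lambda(\omega)>0$.

The integer-rate model of [1] has a piecewise linear $\bar P$ and is not covered by these assumptions.

A policy chooses deterministic initial backlogs. It then chooses all rates in slot $n$ from the history $\mathcal F_n$ of the earlier slots, all current states, and independent randomness. Write $\langle X\rangle=\limsup_{T}T^{-1}\sum_{n<T}\mathbb EX[n]$. The average delay, defined through Little's law, and the excess power are
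$$D=\frac1\lambda\Big\langle\sum_iq_i\Big\rangle,\qquad \mathcal E=\Big\langle\sum_iP(\omega_i,s_i)\Big\rangle-N\bar P(\lambda).$$
The optimal tradeoff per hop is
$$\epsilon(N,d)=\inf\{\mathcal E/N:\ D\le Nd\}.$$
We write $b=\lambda d$ for the backlog allowed per hop, and $\Sigma_K=1^2+\dots+K^2$. The letters $c,C$ denote positive constants that may change from line to line.

It is convenient to center the power. Put
$$\Phi(\omega,s)=P(\omega,s)-P(\omega,s^\lambda(\omega))-\theta_\lambda(s-s^\lambda(\omega))\ge0,$$
and $\Phi_i=\Phi(\omega_i,s_i)$. The total backlog falls by at most $S$ per slot, so $D<\infty$ forces its mean at time $T$ to be $o(T)$. Every hop then has long-run mean rate $\lambda$, which gives $\mathcal E=\langle\sum_i\Phi_i\rangle$.

Let $u_i[n]=\mathbb E[s_i[n]\mid\mathcal F_n]-\lambda$ and $\phi(u)=\bar P(\lambda+u)-\bar P(\lambda)-\theta_\lambda u$. Since $\omega_i[n]$ is independent of $\mathcal F_n$, the definition of $\bar P$, (A2) and convexity give
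$$\mathbb E[\Phi_i\mid\mathcal F_n]\ge\phi(u_i),\qquad \phi(u)=\tfrac\kappa2u^2+o(u^2),\qquad \phi(u)\ge cu^2. \tag{2}$$

## III. Optimal Tradeoff and Optimal Policy for Long Paths

We first derive a balance equation that holds for all policies with excess power $O(d^{-2})$ per hop. It yields the lower bound, and its equality case determines the steady state and the policy.

### A. Steady State Analysis

Consider a sequence of paths and policies with $N,d\to\infty$ and $D\le Nd$. For each member, take any horizon $T\ge b^3$ such that the averages of $\mathbb E\sum_iq_i$ and $\mathbb E\sum_i\Phi_i$ over $n<T$ exceed their upper limits by at most $b^{-3}$. All large $T$ qualify.

Draw a *typical slot and hop* $(n,j)$ uniformly from $\{0,\dots,T-1\}\times\{1,\dots,N\}$, independently of the system. For $i\in\mathbb Z$ set
$$g_i=q_{j+i}[n]/b,\qquad w_i=b\,u_{j+i}[n]/\sigma^2,$$
with value zero if $j+i$ is not a hop. Define points $x_i$ by $x_0=0$ and $x_i-x_{i-1}=g_i$. The hops thus become ordered points on a line, and the queues become the gaps between them.

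**Lemma 1.** Suppose $b^2\mathcal E/N\to\frac12\kappa\sigma^4\Gamma<\infty$. Then $(g_i,w_i)_{i\in\mathbb Z}$ is tight. Every limit in distribution is stationary in $i$ and satisfies $\mathbb Eg_0\le1$ and $\mathbb Ew_0^2\le\Gamma$. Moreover, let $x=(x_1,\dots,x_K)$, $\mathcal D_0=\partial_1+\dots+\partial_K$, and $\mathcal D_i=-\partial_i$ for $i\ge1$. For every bounded smooth $f$ on $\mathbb R^K$ with bounded derivatives, the limit satisfies
$$\sum_{i=0}^K\mathbb E\Big[w_i\mathcal D_if(x)+\tfrac12\mathcal D_i^2f(x)\Big]=0. \tag{3}$$

**Lemma 2.** Suppose (3) holds with square-integrable $w_i$, either with or without the term $i=0$. Then $x$ has a density $\psi^2$ with $\psi\in H^1(\mathbb R^K)$, and $\int|\nabla\psi|^2\le\sum_i\mathbb Ew_i^2$, summed over the same indices.

Since queues are nonnegative, $\psi$ vanishes unless its arguments are ordered. The next lemma gives the price of this constraint.

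Let $\psi\in H^1(\mathbb R^K)$ have unit $L^2$ norm and vanish outside $\{0\le x_1\le\dots\le x_K\le Y\}$. Let $\Psi$ be its normalized antisymmetrization, and put $\varphi_k(t)=\sqrt{2/Y}\sin(\pi kt/Y)$. Expand $\Psi$ in the orthonormal determinants $(K!)^{-1/2}\det[\varphi_k(x_i)]_{k\in A,\,i\le K}$, where $|A|=K$, with coefficients $c_A$. Define
$$J=\int|\nabla\psi|^2,\qquad \nu_k=\sum_{A\ni k}|c_A|^2,\qquad m=\sum_{k>K}\nu_k.$$

**Lemma 3.** $J\ge\pi^2(\Sigma_K+Km^2)/Y^2$.

*Proof of Lemmas 1–3:* See Appendix A. ∎

### B. Optimal Delay-Power Tradeoff

**Theorem 1.** Under (A1) and (A2), as $N\to\infty$ and $d\to\infty$ at any relative speed,
$$d^2\,\epsilon(N,d)\longrightarrow\frac{\pi^2\kappa\sigma^4}{6\lambda^2}. \tag{4}$$

*Proof:* The upper bound is proved in Section IV. For the lower bound, it suffices to show that $\Gamma\ge\pi^2/3$ in Lemma 1.

Apply Lemma 2 to the limit vector $(x_1,\dots,x_{K+1})$ and condition on $Y=x_{K+1}$. By Fubini's theorem, Lemma 3 applies almost surely to the normalized slice $\psi(\cdot,Y)$. Its quantities $J$ and $m$, which are now random, satisfy
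$$(K+2)\Gamma\ \ge\ \mathbb EJ,\qquad J\ \ge\ \pi^2\,\frac{K^3/3+Km^2}{Y^2}. \tag{5}$$
Since $\mathbb EY\le K+1$, Jensen's inequality gives $(K+2)\Gamma\ge\pi^2K^3/(3(K+1)^2)$. Let $K\to\infty$. ∎

**Theorem 2.** Assume (A1), (A2) and $a[n]\equiv\lambda$, and fix $N$. Let $\mathcal E^{\rm hard}(B)$ be the infimum of $\mathcal E$ when the total backlog may never exceed $B$. Then
$$\lim_{B\to\infty}B^2\mathcal E^{\rm hard}(B)=\frac{\pi^2\kappa\sigma^4}{2}\Sigma_N=\frac{\pi^2\kappa\sigma^4}{12}N(N+1)(2N+1).$$
If only the average total backlog is bounded by $B$, the corresponding lower and upper limits lie between $\frac12\pi^2\kappa\sigma^4\Sigma_{N-1}$ and $\frac12\pi^2\kappa\sigma^4\Sigma_N$.

*Proof:* The upper bounds are proved in Section IV. For the lower bounds, take policies with $B^2\mathcal E\to\frac12\kappa\sigma^4\Gamma<\infty$. Repeat the proof of Lemma 1 with $j=0$, $K=N$, and $B$ in place of $b$. Since $s_0\equiv\lambda$, this gives (3) without the term $i=0$, and $\sum_{i=1}^N\mathbb Ew_i^2\le\Gamma$.

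Under the hard constraint we have $x_N\le1$, so Lemmas 2 and 3 give $\Gamma\ge\pi^2\Sigma_N$. Under the average constraint we have $\mathbb Ex_N\le1$. Conditioning on $x_N$ as in Theorem 1 then gives $\Gamma\ge\pi^2\Sigma_{N-1}$. ∎

With first-in-first-out service, the hard constraint is a deadline of $B/\lambda$ slots, up to rounding. Relaxing a large deadline to an average therefore saves no more power than removing one hop.

### C. Optimal Steady State and Optimal Policy

Call a sequence of policies *asymptotically optimal* if $N,d\to\infty$, $D\le Nd$, and $d^2\mathcal E/N$ tends to the constant in (4).

Write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The *sine process* is the determinantal point process with kernel $\operatorname{sinc}(t-t')$. It is the bulk limit of GUE eigenvalues at unit density [19]. Let $(G_i)_{i\in\mathbb Z}$ be its successive gaps seen from a typical point, that is, under its Palm distribution.

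**Theorem 3.** Under (A1) and (A2), for every asymptotically optimal sequence and every $k$, at a typical slot and hop,
$$\frac1{\lambda d}\big(q_{j+1}[n],\dots,q_{j+k}[n]\big)\ \Longrightarrow\ (G_1,\dots,G_k).$$

*Proof:* See Appendix B. ∎

To describe the policy, define the backlogs in the $i$ nearest queues downstream and upstream of hop $j$:
$$Q_i^+=q_{j+1}+\dots+q_{j+i},\qquad Q_i^-=q_j+\dots+q_{j-i+1}.$$

**Theorem 4.** Under (A1) and (A2), for every asymptotically optimal sequence and every $\eta>0$, at a typical slot and hop,
$$\lim_{k\to\infty}\ \limsup_{N,d\to\infty}\ \Pr\left\{\Big|u_j[n]-\sigma^2\sum_{i=1}^k\Big(\frac1{Q_i^+}-\frac1{Q_i^-}\Big)\Big|>\frac\eta b\right\}=0.$$
An undefined sum is counted as a violation.

*Proof:* See Appendix C. ∎

The deviations $u_j$ are of order $1/b$, so Theorem 4 determines them to leading order. A hop speeds up when the queues ahead of it are short, and slows down when the queues behind it are short. On a long path, this rule takes the place of the single-link threshold structure of [1].

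## IV. Algorithm to Achieve the Optimal Tradeoff

The scheduler has two layers. A virtual queue at the source,
$$z[n+1]=z[n]-r[n]+a[n],\qquad z[0]=0,$$
converts the arrivals into a nearly constant reference rate $r[n]$. The hops are divided into blocks of $K$, and each block follows this reference within a window of length $L$. The last block is completed with simulated hops if necessary.

Block $p=0,1,\dots$ has the state
$$x_i=(q_1+\dots+q_{pK+i}-z-pL)/L,\qquad i=1,\dots,K.$$
If hops are numbered within the block, then $x_i[n+1]=x_i[n]+(r[n]-s_i[n])/L$. Every block starts at $x_i^\circ=i/(K+1)$. Put $v=\frac12\min\{\lambda,S-\lambda\}$ and
$$\delta(x)=\min\{x_1,\ x_2-x_1,\ \dots,\ x_K-x_{K-1},\ 1-x_K\},$$
$$f(x)=-\sum_i\log\sin\pi x_i-\sum_{i<k}\log\Big(\sin\frac{\pi(x_k-x_i)}2\,\sin\frac{\pi(x_k+x_i)}2\Big). \tag{6}$$

---
**Algorithm 1** One timeslot of the block scheduler

1. If $z<M_0$, set $r=0$. Otherwise set $r=\lambda+\beta\big(\frac1Z-\frac1{1+z}\big)$.
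2. In each block, apply the first rule whose condition holds.
   - *Copy:* if $|r-\lambda|>\zeta$, set $s_i=r$.
   - *Recenter:* if $L\delta(x)<M$, set $s_i=r+v(x_i-x_i^\circ)$.
   - *Water-fill:* otherwise set $s_i=s^{r_i}(\omega_i)$, where $r_i=r+\sigma^2\partial_if(x)/L$.
3. Update $z$ and the block states.
---

A block needs only $r$, its own vector $x$ and the states of its own hops. The mean rates $r_i$ require $O(NK)$ elementary function evaluations per slot.

**Lemma 4.** There are $\beta,M_0,C$ such that, for all large $Z$, step 1 gives $0\le r\le\min\{z,S\}$, $\langle z\rangle\le CZ$ and $\langle(r-\lambda)^2\rangle\le C/Z^2$.

**Lemma 5.** Given $K$ and $\eta>0$, there are $M,\zeta,C'$ with the following property. For all large $L$ and any $\mathcal F_n$-measurable rates $r[n]\in[0,S]$, step 2 uses rates in $[0,S]$, keeps $L\delta(x)\ge S$, and achieves
$$\Big\langle\sum_{i=1}^K\Phi_i\Big\rangle\le\frac{\frac12\pi^2\kappa\sigma^4\Sigma_K+\eta}{L^2}+C'\big\langle(r-\lambda)^2\big\rangle.$$

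*Proof of Lemmas 4 and 5:* See Appendix D. ∎

*Upper bounds in Theorems 1 and 2:* Since $z\ge0$ and $L\delta\ge S$ in every block, every queue holds at least $S$. The schedule is therefore feasible. Its total backlog is at most $z+\lceil N/K\rceil L$.

Fix $K$ and $\eta\in(0,1)$, and take $L=(1-\eta)Kb$ and $Z=b\sqrt N$. The average backlog is at most $Cb\sqrt N+(1-\eta)(N+K)b$, which is below $Nb$ for large $N$. The two lemmas give
$$b^2\epsilon(N,d)\le\Big(1+\frac KN\Big)\left(\frac{\frac12\pi^2\kappa\sigma^4\Sigma_K+\eta}{(1-\eta)^2K^3}+\frac{CC'}{KN}\right).$$
Let $N,d\to\infty$, then $\eta\to0$, and then $K\to\infty$. This proves Theorem 1.

For Theorem 2, omit step 1 and use a single block with $K=N$, $L=B$, $r\equiv\lambda$ and $z\equiv0$. ∎

## V. Numerical Results

We evaluate the limiting formulas in two settings. No simulations are reported.

First, let each hop also carry cross traffic $\omega$ that must be sent at once, so that $P(\omega,s)=2^{s+\omega}-1$. Take $\lambda=2$, $S=4$, $\omega\in\{0,1,2,3\}$ and $\mathbb E\omega=1.5$. Then $s^r=r+1.5-\omega$ for $r$ near $\lambda$. Hence $\sigma^2=\operatorname{Var}\omega$ and $\kappa=2^{3.5}(\ln2)^2\approx5.436$.

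| Cross traffic uniform on | $\sigma^2$ | $\lim d^2\epsilon(N,d)$ |
|---|---|---|
| $\{1,2\}$ | $0.25$ | $0.140$ |
| $\{0,1,2,3\}$ | $1.25$ | $3.49$ |
| $\{0,3\}$ | $2.25$ | $11.3$ |

At the same small excess power, the three optimal delays are asymptotically in the ratio $1:5:9$, whatever the finite variance of the source.

Second, let $\omega$ be a finite-state channel gain and $P(\omega,s)=(e^s-1)/\omega$. If $\lambda+\ln\omega-\mathbb E\ln\omega\in(0,S)$ in every state, then $\sigma^2=\operatorname{Var}\ln\omega$ and $\kappa=\exp(\lambda-\mathbb E\ln\omega)$.

Both settings have the same limiting law for the normalized queue length. It has variance about $0.18$, and $\Pr\{G_1\le t\}\sim\pi^2t^3/9$ as $t\to0$ [19]. An exponential law with the same mean has variance $1$ and probability about $t$. Optimally controlled queues are thus much more regular, and they are rarely close to empty.

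## VI. Conclusion

For long paths of identical hops at large delay, under (A1) and (A2), we have found the optimal delay-power tradeoff with its exact constant, together with a scheduler that attains it. Optimality forces both the GUE spacing law for the queues and an explicit rule for the mean rates. Our results give no rate of convergence, and for fixed $N$ the average-delay constant is only bracketed. Unequal hops, time-correlated states and integer rates are not treated.

## Appendix A: Proof of Lemmas 1–3

### A. Proof of Lemma 1

Before the limit, $\mathbb Eg_i\le1+o(1)$. By (2),
$$b^2\,\mathbb E\phi(\sigma^2w_i/b)\le\tfrac12\kappa\sigma^4\Gamma+o(1),$$
so $w_i$ is bounded in $L^2$. This gives tightness. Since $b^2\phi(\sigma^2w/b)\to\frac12\kappa\sigma^4w^2$ locally uniformly, Fatou's lemma gives the two moment bounds. Shifting $j$ by one changes its law by $O(1/N)$ in total variation, so every limit is stationary.

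Next we show that the rates approach water-filling. By (A1), for each $\eta>0$,
$$\mu_\eta(\omega)=\inf\{\Phi(\omega,s):|s-s^\lambda(\omega)|\ge\eta\}>0.$$
At a typical slot and hop, for every $t>0$,
$$\Pr\{|s_j-s^\lambda(\omega_j)|\ge\eta\}\le\Pr\{\mu_\eta(\omega)\le t\}+\mathbb E\Phi_j/t.$$
Since $\mathbb E\Phi_j\to0$ and the rates are bounded,
$$\mathbb E|s_j-s^\lambda(\omega_j)|\to0. \tag{7}$$

Now restrict to the event $j+K\le N$, whose probability tends to one, and put $\xi_i=s_{j+i}[n]-\lambda$. In one slot, $x_i$ moves to $x_i'=x_i+(\xi_0-\xi_i)/b$. Telescoping over $n$ gives $b^2\mathbb E[f(x')-f(x)]=O(b^2/T)\to0$. By Taylor's formula, the same quantity equals
$$b\sum_i\mathbb E[\xi_i\mathcal D_if(x)]+\frac12\sum_{i,k}\mathbb E[\xi_i\xi_k\mathcal D_i\mathcal D_kf(x)]+O(1/b).$$
Conditioning on $\mathcal F_n$ turns the first term into $\sigma^2\sum_i\mathbb E[w_i\mathcal D_if]$.

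In the second term, (7) lets us replace $\xi_i$ by $s^\lambda(\omega_{j+i})-\lambda$ with error $o(1)$. These variables are centered, have variance $\sigma^2$, and are independent of each other and of $x$. The second term is therefore $\frac12\sigma^2\sum_i\mathbb E\mathcal D_i^2f+o(1)$. The $L^2$ bound makes the $w_i$ uniformly integrable, so (3) follows in the limit. ∎

### B. Proof of Lemma 2

Let $\Theta$ be an independent vector with density proportional to $\exp(-\sqrt{1+|y|^2})$. Averaging (3) over translates of $f$ shows that it also holds for $x+t\Theta$, where $t>0$. This vector has a smooth positive density $\rho_t$, and $\nabla\log\rho_t$ is bounded. Put $\ell_i=\frac12\mathcal D_i\log\rho_t$.

Take $f=-\frac12\chi(\cdot/R)\log\rho_t$, where $\chi$ is smooth, compactly supported and equal to one near the origin. Since $\log\rho_t$ grows at most linearly, $\mathcal D_if\to-\ell_i$ boundedly as $R\to\infty$. Integration by parts gives $\frac12\mathbb E\mathcal D_i^2f=-\mathbb E[\ell_i\mathcal D_if]$, with all functions evaluated at $x+t\Theta$. Thus (3) yields $\sum_i\mathbb E\ell_i^2=\sum_i\mathbb E[w_i\ell_i]$. By the Cauchy–Schwarz inequality,
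$$\int|\nabla\sqrt{\rho_t}|^2=\sum_{i\ge1}\mathbb E\ell_i^2\le\sum_i\mathbb Ew_i^2.$$
Along a sequence $t\to0$, the functions $\sqrt{\rho_t}$ converge weakly in $H^1$ and, by Rellich's theorem, strongly in $L^2_{\rm loc}$. The limit $\psi$ obeys the same bound, and $\psi^2$ is the density of $x$. ∎

### C. Proof of Lemma 3

The permuted copies of $\psi$ have essentially disjoint supports, so $\int|\nabla\Psi|^2=J$. The function $\Psi$ lies in $H^1(\mathbb R^K)$ and vanishes outside $[0,Y]^K$, hence it lies in $H_0^1((0,Y)^K)$. Its sine expansion gives $J=\pi^2Y^{-2}\sum_kk^2\nu_k$.

We have $0\le\nu_k\le1$ and $\sum_k\nu_k=K$, so $\sum_{k\le K}(1-\nu_k)=m$. Therefore
$$\sum_kk^2\nu_k-\Sigma_K\ \ge\ \sum_{k>K}(k^2-K^2)\nu_k\ \ge\ 2K\sum_{l\ge1}l\,\nu_{K+l}\ \ge\ 2K\int_0^mt\,dt=Km^2.\qquad∎$$

## Appendix B: Proof of Theorem 3

The main step is a stability statement for Lemma 3. Near equality does not make $\Psi$ close to the minimizing determinant in norm. We show that it does make the two close within a typical bounded window.

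**Lemma 6.** Consider functions $\psi$ as in Lemma 3, with $K\to\infty$, $Y/K\to1$, $J=O(K)$ and $m=o(K)$. Let $x$ have density $\psi^2$, and put $g_i=x_i-x_{i-1}$. For every continuous compactly supported $F$ on $\mathbb R^k$,
$$\frac1K\,\mathbb E\sum_{i=1}^{K-k}F(g_{i+1},\dots,g_{i+k})\to\mathbb EF(G_1,\dots,G_k).$$

*Proof:* We use the following standard facts about the antisymmetric Fock space [20, Sec. 5.2].

- The annihilation operators satisfy $\{\mathsf a(\varphi),\mathsf a(\chi)\}=0$, $\{\mathsf a(\varphi),\mathsf a(\chi)^*\}=\langle\varphi,\chi\rangle$ and $\|\mathsf a(\varphi)\|=\|\varphi\|$. Together with their adjoints, they act irreducibly.
- For an interval $I$, the Fock space is a tensor product of those over $L^2(I)$ and $L^2(I^c)$. Functions of the configuration in $I$, and the operators $\mathsf a(\varphi)$ with $\varphi\in L^2(I)$, act on the first factor.

Fix $R>1$ so that $F$ vanishes at nonnegative arguments with sum at least $R-1$. For $t\in[0,Y-R]$, take the reduced density matrix of $\Psi$ on $(t,t+R)$ and translate it to $(0,R)$. Let $\varrho_K$ be its average over $t$. It determines the law of the points in a uniformly placed window. Define $\varrho_K^0$ in the same way from the determinant $\Psi^0$ with $A=\{1,\dots,K\}$.

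**Part I. Compactness.** Let $e_0,e_1,\dots$ be the cosine basis of $L^2(0,R)$. For $h\in H^1(0,R)$,
$$\sum_l(1+\pi^2l^2/R^2)|\langle e_l,h\rangle|^2=\int_0^R(|h|^2+|h'|^2).$$
Put $\mathsf H=\sum_l(1+\pi^2l^2/R^2)\,\mathsf a(e_l)^*\mathsf a(e_l)$. Applying the identity in each coordinate of $\Psi$ and averaging over $t$ gives
$$\operatorname{tr}(\varrho_K\mathsf H)\le\frac{R(K+J)}{Y-R}\le C. \tag{8}$$
The spectral projection of $\mathsf H$ onto $[0,\Lambda]$ has finite rank. By (8), compressing $\varrho_K$ to its range changes $\varrho_K$ by at most $2\sqrt{C/\Lambda}$ in trace norm. Hence $(\varrho_K)$ is precompact in trace norm. The same argument applies to $(\varrho_K^0)$.

Let $\mathcal N$ be the number of points in the window. They occupy $\mathcal N$ distinct modes, so $\mathsf H\ge c\,\mathcal N^2$. Thus (8) also gives $\mathbb E\mathcal N^2\le C$.

**Part II. Comparison with $\Psi^0$.** Let $\Pi$ project onto the span of $\varphi_1,\dots,\varphi_K$. Write $\mathsf a(\varphi)=\mathsf b(\varphi)+\mathsf c(\varphi)^*$, where
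$$\mathsf b(\varphi)=\mathsf a((1-\Pi)\varphi),\qquad \mathsf c(\varphi)=\mathsf a(\Pi\varphi)^*.$$
Both $\mathsf b(\varphi)$ and $\mathsf c(\varphi)$ annihilate $\Psi^0$. The nonnegative quadratic form
$$\mathcal Q(\varphi)=\|\mathsf b(\varphi)\Psi\|^2+\|\mathsf c(\varphi)\Psi\|^2$$
has trace $\sum_{l>K}\nu_l+\sum_{l\le K}(1-\nu_l)=2m$. Let $e_l^t$ be the translate of $e_l$ to $(t,t+R)$. The functions $e_l^t,e_l^{t+R},\dots$ are orthonormal, so
$$\int_0^{Y-R}\mathcal Q(e_l^t)\,dt\le2Rm. \tag{9}$$

Take a fixed monomial $\mathsf M$ in the $\mathsf a(e_l)$ and their adjoints, and translate it by $t$. Expand it in $\mathsf b,\mathsf c,\mathsf b^*,\mathsf c^*$, and move the starred factors to the left. All anticommutators are scalars of modulus at most one. The result is a scalar plus boundedly many products, each of which starts with a starred factor or ends with an unstarred one.

Such a product has expectation zero in $\Psi^0$. In $\Psi$, its expectation has modulus at most $\mathcal Q(e_l^t)^{1/2}$ for some index $l$ occurring in $\mathsf M$. By (9) and the Cauchy–Schwarz inequality,
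$$|\operatorname{tr}((\varrho_K-\varrho_K^0)\mathsf M)|\le C_{\mathsf M}\sqrt{m/K}\to0.$$
By irreducibility and the bicommutant theorem, the monomials span a $\sigma$-weakly dense algebra. Every trace-norm limit point of $\varrho_K-\varrho_K^0$ is therefore zero. With Part I, this gives $\|\varrho_K-\varrho_K^0\|_1\to0$.

**Part III. Passage to the gaps.** Under $|\Psi^0|^2$ the points are determinantal, with kernel
$$\frac1Y\sum_{l=1}^K\Big[\cos\frac{\pi l(y-y')}Y-\cos\frac{\pi l(y+y')}Y\Big].$$
On windows whose distance from $\{0,Y\}$ tends to infinity, this converges uniformly to $\operatorname{sinc}(y-y')$. The $p$-point correlation functions are at most $(2K/Y)^p$. Inclusion–exclusion and dominated convergence then show that the law in such a window converges to that of the sine process in total variation. By Part II, the same holds under $|\Psi|^2$ for a uniformly placed window.

Let $\Xi$ be the sum, over points in the first unit interval of the window, of $F$ evaluated at the next $k$ gaps. A term is zero if fewer than $k$ points follow. By the choice of $R$, the sum $\Xi$ depends only on the window, and $|\Xi|\le\|F\|_\infty\mathcal N$. Part I gives uniform integrability. Hence $\mathbb E\Xi\to\mathbb EF(G_1,\dots,G_k)$, by the definition of the Palm distribution.

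Finally,
$$(Y-R)\,\mathbb E\Xi=\mathbb E\sum_{i\le K-k}\alpha(x_i)F(g_{i+1},\dots,g_{i+k}),$$
where $\alpha(y)\in[0,1]$ is the measure of $\{t\in[0,Y-R]:t<y<t+1\}$. The same argument applied to the number of points in the first unit interval gives $\mathbb E\sum_{i\le K}\alpha(x_i)=K+o(K)$. Replacing $\alpha$ by one therefore changes the sum by $o(K)$. ∎

*Proof of Theorem 3:* Take any limit in Lemma 1, now with $\Gamma=\pi^2/3$. In (5) put $y=Y/K$ and $\hat J=3J/(\pi^2K)$. Then $\hat J\ge y^{-2}(1+3m^2/K^2)$, and
$$\mathbb E\big[(\hat J-y^{-2})+(y^{-2}+2y-3)\big]\le\frac{K+2}K+\frac{2(K+1)}K-3=\frac4K.$$
Both brackets are nonnegative, and the second is bounded away from zero outside any neighborhood of $y=1$. Hence $y\to1$, $\hat J\to1$ and $m/K\to0$ in probability.

Apply Lemma 6 conditionally on $Y$ and use bounded convergence. By stationarity, the unconditional average in Lemma 6 equals $\frac{K-k}K\mathbb EF(g_1,\dots,g_k)$. It follows that $(g_1,\dots,g_k)$ has the law of $(G_1,\dots,G_k)$. This holds for every subsequential limit, which proves the theorem. ∎

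## Appendix C: Proof of Theorem 4

Take any limit in Lemma 1, so that $\mathbb Ew_0^2\le\pi^2/3$. By Theorem 3, $\{x_i\}_{i\ne0}$ has the reduced Palm distribution of the sine process. By [21], this process is determinantal with the projection kernel
$$\mathsf k(y,y')=\operatorname{sinc}(y-y')-\operatorname{sinc}y\,\operatorname{sinc}y'.$$
Its intensity is $\rho(y)=1-\operatorname{sinc}^2y$.

**Part I. Two identities.** For an odd function $h\in C_c^\infty(\mathbb R)$, put $H(h)=\sum_{i\ne0}h(x_i)$. This has mean zero. The variance formula for a projection kernel gives
$$\mathbb EH(h)^2=\frac12\iint(h(y)-h(y'))^2\,\mathsf k(y,y')^2\,dy\,dy'\le2\int h^2\rho. \tag{10}$$

Apply (3) to a function of $x_K$ alone whose derivative is $h$. This gives $\mathbb E[(w_0-w_K)h(x_K)+h'(x_K)]=0$. By stationarity and oddness, $\mathbb E[w_Kh(x_K)]=-\mathbb E[w_0h(x_{-K})]$. We may sum over $K\ge1$, because the number of points in a bounded set is square integrable. The result is
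$$\mathbb E[w_0H(h)]=-\int_0^\infty h'\rho=\int_0^\infty h\rho'. \tag{11}$$
Since $\rho'^2/\rho$ is integrable, the map $H$ and both identities extend by continuity to all odd $h\in L^2(\rho\,dy)$.

**Part II. The choice $h(y)=1/y$.** This function belongs to $L^2(\rho\,dy)$. Write $H_*$ for the corresponding variable and $\varsigma=\operatorname{sinc}$. We have
$$\int_{\mathbb R}\varsigma^2=1,\qquad \int_{\mathbb R}\varsigma'^2=\frac{\pi^2}3,\qquad \int_{\mathbb R}\varsigma\varsigma'=0.$$
The relation $y\varsigma'(y)=\cos\pi y-\varsigma(y)$ gives
$$\Big(\frac1{y'}-\frac1y\Big)\mathsf k(y,y')=\varsigma(y)\varsigma'(y')-\varsigma(y')\varsigma'(y).$$
Hence (10) yields $\mathbb EH_*^2=\pi^2/3$.

The equation $\varsigma''+2\varsigma'/y+\pi^2\varsigma=0$ gives $\rho'/y=\varsigma\varsigma''+\pi^2\varsigma^2$. Hence (11) yields $\mathbb E[w_0H_*]=\frac12(\pi^2-\pi^2/3)=\pi^2/3$. Therefore
$$\mathbb E(w_0-H_*)^2=\mathbb Ew_0^2-\pi^2/3\le0,$$
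and $w_0=H_*$ almost surely.

**Part III. Truncation.** By (10), $\sum_{0<|x_i|\le k}1/x_i\to H_*$ in $L^2$ as $k\to\infty$.

The number of points in $(0,t]$ has mean $t+O(1)$ and variance at most $t$. Chebyshev's inequality along the squares, the Borel–Cantelli lemma and monotonicity give $x_i/i\to1$ almost surely as $|i|\to\infty$. The truncated sum above thus differs from $H_k=\sum_{i=1}^k(1/x_i+1/x_{-i})$ by $o(k)$ terms of size $O(1/k)$. So $H_k\to H_*$ in probability.

Before the limit, $x_{\pm i}=\pm Q_i^\pm/b$, and the event in Theorem 4 is $\{|w_0-H_k|>\eta/\sigma^2\}$. The limiting gaps are almost surely positive. By the continuous mapping theorem, the upper limit of the probability of this event is at most $\Pr\{|H_*-H_k|\ge\eta/\sigma^2\}$. This bound does not depend on the subsequence, and it tends to zero as $k\to\infty$. ∎

## Appendix D: Proof of Lemmas 4 and 5

In this appendix, expectations are conditional on $\mathcal F_n$, and $z^+$ and $x^+$ denote the states in the next slot.

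### A. Proof of Lemma 4

Let $\mu=\mathbb Ea^2+S^2$, $\beta=4\mu+1$, $M_0=\max\{2S,\beta/v\}$ and $Z\ge M_0$. Then $0\le r\le\min\{z,S\}$ and $\mathbb E(a-r)^2\le\mu$. In both cases of step 1,
$$\mathbb E[(z^+)^2-z^2]\le2z(\lambda-r)+\mu\le C-2\beta z/Z.$$
Summing over slots gives $\langle z\rangle\le CZ$.

Let $h(z)=z/Z-\log(1+z)$, which is bounded below. If $z\ge M_0$, then $r-\lambda=\beta h'(z)$ and $z^+\ge z/2$. Since $(1+z)^{-2}\le2h'(z)^2+2Z^{-2}$, Taylor's formula gives
$$\mathbb E[h(z^+)-h(z)]\le-\beta h'(z)^2+\frac{2\mu}{(1+z)^2}\le-h'(z)^2+\frac{4\mu}{Z^2}.$$
If $z<M_0$, the drift of $h$ is at most $\lambda/Z-\mathbb E\log(1+a/(1+M_0))$, which is below $-c$ for large $Z$.

In both cases the drift is at most $-c(r-\lambda)^2+C/Z^2$. Summing over slots completes the proof. ∎

### B. Proof of Lemma 5

Here $c$ and $C$ depend only on $K$ and the model. We always take $M\ge\max\{2S,1/v\}$ and $\zeta\le1/M$.

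**Part I. Properties of $f$.** By the Vandermonde formula, $e^{-f}$ is a constant multiple of $\det[\sin\pi kx_i]_{k,i\le K}$. It is therefore an eigenfunction of $-\Delta$ with eigenvalue $\Lambda=\pi^2\Sigma_K$. Equivalently,
$$\Delta f=\Lambda+|\nabla f|^2.$$
Put $V=e^{f/2}$ and $\mathcal G=\frac{\sigma^2}2\Delta-\sigma^2\nabla f\cdot\nabla$. Then
$$\mathcal Gf=\frac{\sigma^2}2(\Lambda-|\nabla f|^2),\qquad \mathcal GV=\frac{\sigma^2}8V(2\Lambda-|\nabla f|^2). \tag{12}$$

By (6), $f$ is a sum of terms $-\log\sin\pi\ell(x)$ with $\ell$ linear. Each $\ell(x)$ lies in $[\delta/2,1-\delta/2]$, and at least one is within $\delta$ of $\{0,1\}$. Hence, for $k=1,2,3$,
$$f\ge0,\qquad V\ge\max\{1,(\pi\delta)^{-1/2}\},\qquad |\nabla^kf|\le C\delta^{-k},\qquad |\nabla^kV|\le CV\delta^{-k}. \tag{13}$$
For fixed $y^\circ\in(0,1)$ we have $\pi(y^\circ-y)\cot\pi y\ge c/\min\{y,1-y\}-C$ on $(0,1)$. Summing over the forms $\ell$ gives
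$$\nabla f(x)\cdot(x^\circ-x)\le C-c/\delta,\qquad\text{and hence}\qquad|\nabla f|^2\ge c\delta^{-2}-C. \tag{14}$$

**Part II. Feasibility.** Copying leaves $x$ unchanged. Recentering uses rates within $2v$ of $\lambda$ and gives $x^+=x+(v/L)(x^\circ-x)$, which does not decrease $\delta$. Water-filling is used only when $L\delta\ge M\ge2S$, and it changes $L\delta$ by at most $S$. Its mean rates satisfy $|r_i-\lambda|\le C/M$, so they lie in $(0,S)$ when $M$ is large. Thus all rates lie in $[0,S]$, and $L\delta\ge S$ in every slot.

**Part III. Drift under water-filling.** Put $t=\zeta+1/(L\delta)\le2/M$. The increments $\xi_i=r-s_i$ are independent and bounded by $S$, with means $-\sigma^2\partial_if/L$. By (1) and (13), $\mathbb E\xi_i\xi_k=\sigma^2\mathbf 1_{\{i=k\}}+O(t)$.

On the segment from $x$ to $x^+$, the function $\delta$ is at least $\delta(x)/2$, and $V$ changes by a bounded factor. Taylor's formula and (13) give
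$$L^2\,\mathbb E[f(x^+)-f(x)]=\mathcal Gf+O(t\delta^{-2}),\qquad L^2\,\mathbb E[V(x^+)-V(x)]=\mathcal GV+O(tV\delta^{-2}). \tag{15}$$
Fix $M$ so large that, by (12) and (14), the second expression is at most $V(C-2c_1\delta^{-2})$ for some $c_1>0$. The function $V(C-c_1\delta^{-2})$ is bounded above by some $C_1>0$. Therefore
$$L^2\,\mathbb E[V(x^+)-V(x)]\le C_1-c_1V\delta^{-2}. \tag{16}$$

The expected cost of hop $i$ is $\phi(r_i-\lambda)$, and
$$(r_i-\lambda)^2\le(1+\zeta)\frac{\sigma^4(\partial_if)^2}{L^2}+(1+\zeta^{-1})(r-\lambda)^2.$$
Combine this with (2), (12) and (15). The terms $\frac12\kappa\sigma^4|\nabla f|^2$ cancel, and we obtain
$$L^2\,\mathbb E\Big[\sum_i\Phi_i+\kappa\sigma^2\big(f(x^+)-f(x)\big)\Big]\le\frac{\kappa\sigma^4\Lambda}2+\frac{\tau(t)}{\delta^2}+\frac{CL^2}\zeta(r-\lambda)^2. \tag{17}$$
Here $\tau$ is bounded and nondecreasing, satisfies $\tau(0+)=0$, and does not depend on $\zeta$ or $L$.

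Put $\alpha=\eta/C_1$ and $U=\kappa\sigma^2f+\alpha V$. Fix $\zeta\le1/M$ with $\tau(2\zeta)\le\alpha c_1$. We claim that $\tau(t)\le\alpha c_1V$ for all large $L$. If $L\delta\ge1/\zeta$, this follows from $t\le2\zeta$ and $V\ge1$. Otherwise it follows from $V\ge(\zeta L/\pi)^{1/2}$. Adding $\alpha$ times (16) to (17) now gives
$$\mathbb E\Big[\sum_i\Phi_i+U(x^+)-U(x)\Big]\le\frac{\frac12\kappa\sigma^4\Lambda+\eta}{L^2}+C'(r-\lambda)^2. \tag{18}$$

**Part IV. The other two rules.** By (A1), $\mathbb E\sum_i\Phi_i\le C$ under any rule. Under copying we have $x^+=x$ and $(r-\lambda)^2>\zeta^2$, so (18) holds after increasing $C'$.

Under recentering, $\delta\le(M+v)/L$ on the whole segment from $x$ to $x^+$. For large $L$, (14) then gives $f(x^+)-f(x)\le-c_2$, where $c_2>0$ does not depend on $L$. By (13),
$$U(x^+)-U(x)\le-\alpha(1-e^{-c_2/2})\sqrt{L/(\pi M)}.$$
The left side of (18) is therefore negative for large $L$.

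Thus (18) holds in every slot. Since $U\ge0$, summing over slots proves the lemma. ∎
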